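\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hgt}{ht}
\title{How many eigenvectors of a discrete Laplacian\\ can be sums of plane waves?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an interval or a box, a Hankel correction of the boundary rows turns a discretized Laplacian into a generalized eigenvalue problem (GEVP) $Au=\lambda Bu$ whose eigenvectors are sums of a few plane waves. We determine how much of this survives on a piecewise $C^1$ Lipschitz domain in dimension $d\ge2$. We allow any consistent Hermitian scalar or block stencil on a lattice, and any stable, banded, Hermitian boundary correction that is translation invariant along flat faces. At the low end of the spectrum, the asymptotic proportion of an orthonormal eigenbasis that consists of sums of boundedly many plane waves is at most $1/k$. Here $k$ is the number of alcoves into which the reflections in the faces cut the domain, and $k=\infty$ if a face is curved or the reflections do not generate a discrete group. The bound is attained by a suitable lattice and stencil. For scalar stencils and a curved $C^2$ face, almost all eigenvectors, over the whole spectrum, need a number of waves that grows like a power of the matrix size. As a consequence, commuting families of Toeplitz-plus-Hankel type with $d$ independent symbols exist, within this class, only on alcoves.
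\end{abstract}

\section{Introduction}

The five-point discretization of the Laplacian on the unit square, with mesh size $1/n$, is a multiple of
\[
A=T\otimes I+I\otimes T,\qquad
T=\begin{bmatrix}2&-1\\-1&2&\ddots\\&\ddots&\ddots&-1\\&&-1&2\end{bmatrix}_{(n-1)\times(n-1)}.
\]
Its eigenpairs are
\[
\lambda_{jl}=4-2\cos\frac{j\pi}{n}-2\cos\frac{l\pi}{n},\qquad
u_{jl}(x)=\sin\frac{j\pi x_1}{n}\,\sin\frac{l\pi x_2}{n},\qquad 0<j,l<n.
\]
Each eigenvector is a sum of four plane waves, however large $n$ is. On the L-shaped union of three squares the same formula still gives eigenpairs, but asymptotically only one third of them.

For wider stencils such formulas depend on the choice of the boundary rows. Deng \cite{deng}, extending work of Strang and MacNamara \cite{sm}, gave four Hankel corrections for which banded GEVPs and polynomial eigenvalue problems (PEVPs) have sinusoidal eigenvectors. That paper also solves the block matrices of quadratic and cubic finite elements, and it reaches boxes by tensor products. The first correction gives the $\tau$ algebra of Bini and Capovani \cite{bc}. These corrections matter in practice: Lamsahel et al.\ \cite{lam} showed that the outlier-free isogeometric methods of \cite{mss} have exactly this structure. It is therefore natural to ask what boundary corrections can do on other domains. Can a better choice of boundary rows recover the missing two thirds on the L-shaped domain, or give analytical eigenvectors on a disk?

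Positive results are known on \emph{alcoves}, the fundamental polytopes of crystallographic reflection groups. B\'erard \cite{ber} showed that the continuous Laplacian has trigonometric eigenfunctions there. Discrete counterparts were found by Pr\'ager \cite{pra}, Li and Xu \cite{lx}, and van Diejen and Emsiz \cite{vde}. For the continuous problem there is a converse, due to McCartin \cite{mcc} for polygons and to Rowlett et al.\ \cite{row} for polytopes: a complete set of trigonometric Dirichlet eigenfunctions exists only on an alcove. That proof rests on Lam\'e's principle that such an eigenfunction is odd across every face, and on the positivity of the first eigenfunction. Neither fact is available when the boundary rows can be chosen freely. Moreover, a lattice wave generally does not reflect by the Euclidean law. We know of no earlier converse for matrices with general boundary rows, and of no sharp bound on the number of analytical eigenvectors when they are incomplete.

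This paper supplies both. We consider Hermitian discretizations on a lattice, with stable local boundary corrections; the precise assumptions are (A1)--(A3) below. Frequencies may be complex, and nothing is required of an eigenvector in a boundary layer of fixed width. The results are as follows.
\begin{itemize}
\item At the low end of the spectrum, at most a proportion $1/k(\Omega)$ of an orthonormal eigenbasis consists of sums of boundedly many plane waves, and this is sharp (Theorem~\ref{thm:main}). The proportion is $1/3$ for the L-shaped domain, $1/6$ for the regular hexagon, and $0$ for the regular pentagon and the disk. If the faces are parallel to lattice hyperplanes, the bound also covers eigenvectors that are only asymptotically such sums.
\item For scalar stencils, one curved $C^2$ face forces all but $O(n^{d-6/7})$ vectors of any eigenbasis to contain more than $n^c$ waves, for some $c>0$ (Theorem~\ref{thm:curved}).
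\item For scalar stencils, the matrices can belong to a commuting family with $d$ algebraically independent symbols only on an alcove (Theorem~\ref{thm:comm}).
\end{itemize}
The proof for polyhedra uses several classical tools: weak limits of modulated Bloch waves as in \cite{ac}, one-dimensional scattering theory, the unfolding of billiards, and the closure equations of the Bethe ansatz \cite{gau,vde}. Those equations are normally used to construct eigenvectors. Here we show that they are necessary, and we count their solutions.

Section~\ref{sec:main} contains the constructions and the upper bounds. Section~\ref{sec:comm} treats commuting matrices, and Section~\ref{sec:end} discusses the scope of the results.

\section{Main results}\label{sec:main}

\subsection{Notation and problem statement}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. We assume that $\partial\Omega$ is the union of the closures of finitely many \emph{faces}, which are connected $C^1$ hypersurfaces, open in $\partial\Omega$. If all faces are flat, let $G$ be the group generated by the reflections in their hyperplanes, $W$ its group of linear parts, and $L$ its group of translations. If $G$ is discrete, its mirrors cut $\R^d$ into congruent open polytopes, the alcoves, and $\overline\Omega$ is a union of closed alcoves. We denote their number by $k(\Omega)$. In all other cases we put $k(\Omega)=\infty$. Thus $k(\Omega)=1$ exactly when $\Omega$ is an alcove.

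Let $\Lambda\subset\R^d$ be a lattice, whose points we call nodes. We scale it to have covolume one, and we use the dilated domain $n\Omega$, where $n\to\infty$ through a sequence of positive numbers. A direction is \emph{rational} if it is parallel to a vector of the dual lattice $\Lambda^*$. Frequencies are taken modulo $2\pi\Lambda^*$.

A stencil of bandwidth $m$ consists of $s\times s$ matrices $\alpha_y=\alpha_{-y}^*$ and $\beta_y=\beta_{-y}^*$, $y\in\Lambda$, which vanish for $|y|>m$. Its Toeplitz pencil and its symbol are
\[
(T(\lambda)u)(x)=\sum_y(\alpha_y-\lambda\beta_y)u(x+y),\qquad
P(\lambda,\theta)=a(\theta)-\lambda b(\theta)=\sum_y(\alpha_y-\lambda\beta_y)e^{i\theta\cdot y}.
\]
The \emph{depth} of a node is its distance to the complement of $n\Omega$. A node is \emph{interior} if its depth exceeds $m$. We study the GEVP
\[
P_n(\lambda)u:=(A_n-\lambda B_n)u=0
\]
under the following assumptions.
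\begin{itemize}
\item[(A1)] For real $\theta$ the matrix $b(\theta)$ is positive definite. The least eigenvalue $f(\theta)$ of the pair $(a(\theta),b(\theta))$ is positive for $\theta\ne0$, is simple at $\theta=0$, and satisfies $f(\theta)=|\theta|^2+O(|\theta|^3)$.
\item[(A2)] The matrices $A_n,B_n$ are Hermitian. They are indexed by a set $D_n$ of unknowns $(x,j)$, where $1\le j\le s$ and $x$ is a node within distance $m$ of $n\Omega$. Interior nodes carry all $s$ unknowns. An entry of $P_n(\lambda)$ vanishes if its two nodes are more than $m$ apart, and equals the entry of $T(\lambda)$ if one of them is interior. The matrix $B_n$ is positive definite, and $\|A_n\|,\|B_n\|,\|B_n^{-1}\|$ are bounded.
\item[(A3)] Every flat face $F$ contains the center of a ball $\mathcal B_F$ such that, for large $n$, the unknowns and entries with nodes in $n\mathcal B_F$ are invariant under the lattice translations parallel to $F$.
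\end{itemize}
This setting includes symmetric finite differences, finite elements of any degree on periodic meshes, and uniform splines, with stable symmetric boundary treatments. Assumption (A3) holds whenever the boundary rows are computed from the local shape of the domain. The rule may differ from face to face and may depend on $n$. The number $m$ may be enlarged freely.

We call $u$ a \emph{$K$-wave vector} if, at all interior nodes,
\begin{equation}\label{eq:wave}
u(x)=\sum_l\hat u_l\,e^{i\zeta_l\cdot x}\qquad\text{with at most $K$ terms},
\end{equation}
where the frequencies $\zeta_l\in\C^d$ are distinct and $\hat u_l\in\C^s\setminus\{0\}$. Let $N_n(\eps)$ be the number of eigenvalues not exceeding $\eps$. Let $N_n^K(\eps)$ be the largest size of a $B_n$-orthonormal set of $K$-wave eigenvectors with such eigenvalues. The problem is to find the largest possible value of
\[
\Theta_K=\limsup_{\eps\downarrow0}\ \limsup_{n\to\infty}\frac{N_n^K(\eps)}{N_n(\eps)}.
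\]
Since $n\to\infty$ first, each inner limit concerns a fixed positive fraction of the spectrum.

Fix $\eps_0>0$ so small that the second eigenvalue of $(a,b)$, if there is one, exceeds $\eps_0$ at every real $\theta$, and that $\cT=\{f<\eps_0\}$ is a small convex neighborhood of $0$ on which $f$ is analytic with positive definite Hessian. Choose an analytic eigenvector $c(\theta)$ on $\cT$ with $c^*bc=1$, and put
\[
e_\theta(x)=c(\theta)e^{i\theta\cdot x},\qquad v=\nabla f,\qquad \cT_\eps=\{f\le\eps\}\quad(0<\eps<\eps_0).
\]
Differentiating $P(f(\theta),\theta)c(\theta)=0$ gives
\begin{equation}\label{eq:vel}
c(\theta)^*\,(\nabla_\theta P)(f(\theta),\theta)\,c(\theta)=v(\theta).
\end{equation}
Cutting the interior into coordinate cubes of side $\lfloor\sqrt n\rfloor$, and closing each cube periodically, changes $P_n(\eps)$ by a matrix of rank $o(n^d)$. This gives the usual count
\begin{equation}\label{eq:weyl}
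N_n(\eps)=(n/2\pi)^d\,|\Omega|\,|\cT_\eps|+o(n^d).
\end{equation}
Norms and inner products of vectors are Euclidean unless stated otherwise.

\subsection{Toeplitz-plus-Hankel matrices on alcoves}

We begin with the constructions. They use the classical method of images (compare \cite{ber,lx,vde}) and serve to show that the later bounds are sharp.

Let $k(\Omega)<\infty$. A discrete reflection group with bounded alcoves is an affine Weyl group \cite[Ch.~VI, \S2.5]{bou}. That is, after a translation of $\Omega$, the mirrors are the hyperplanes $r\cdot x\in\Z$, where $r$ runs through a reduced root system, $L$ is generated by the coroots $r^\vee=2r/|r|^2$, and $G=W\ltimes L$. For integer $n$ the group of $n\Omega$ is $G_n=W\ltimes nL$. Let $\Lambda\supset L$ be a $W$-invariant lattice; a common dilation of $\Omega$ and $\Lambda$ makes its covolume one. Put $D_n=\Lambda\cap n\Omega$ and
\begin{equation}\label{eq:anti}
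u_\theta(x)=\sum_{g\in W}\det(g)\,e^{i(g\theta)\cdot x},\qquad \theta\in\frac{2\pi}{n}L^*\big/\,2\pi\Lambda^*.
\end{equation}

\begin{theorem}[Analytical eigenpairs on alcoves and their unions]\label{thm:pos}
Take one $\theta$ from each $W$-orbit for which $u_\theta\neq0$. The resulting vectors on $D_n$ are orthogonal.

{\rm(i)} If $k(\Omega)=1$, they form a basis. For every $W$-invariant scalar stencil $\alpha$ with symbol $a$, the matrix
\begin{equation}\label{eq:TH}
A^{(\alpha)}_{x,x'}=\sum_{g\in G_n}\det(g)\,\alpha_{gx'-x},\qquad x,x'\in D_n,
\end{equation}
satisfies $A^{(\alpha)}u_\theta=a(\theta)u_\theta$. Hence the eigenvalues of the PEVP $\sum_j\lambda^jA^{(\alpha^{(j)})}u=0$ are the roots of the polynomials $\sum_j\lambda^ja^{(j)}(\theta)$.

{\rm(ii)} For every finite $k(\Omega)$ there is a discretization satisfying {\rm(A1)--(A3)}, with $\Lambda=L$, $s=1$ and $B_n=I$, for which all these vectors are eigenvectors. It has $\Theta_K\ge1/k(\Omega)$ for $K\ge|W|$.
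\end{theorem}

\begin{proof}
Call a function on $\Lambda$ odd if $u(gx)=\det(g)u(x)$ for all $g\in G_n$. Projecting the Fourier basis of $\Lambda/nL$ onto the odd functions shows that the chosen $u_\theta$ form an orthogonal basis of them. Odd functions vanish on the mirrors and are freely determined by their values in one alcove. Each alcove contributes equally to their inner products. This proves the orthogonality, and the completeness when $k(\Omega)=1$. A $W$-invariant Toeplitz operator multiplies $u_\theta$ by $a(\theta)$, and \eqref{eq:TH} is its matrix on the odd functions. This proves (i).

For (ii), let $Y$ consist of the shortest coroots of each irreducible component. They generate $L$. By Schur's lemma there are weights $\mu_y>0$, constant on each component, with $\sum_{y\in Y}\mu_y(\theta\cdot y)^2=2|\theta|^2$. Define
\[
(A_nu)(x)=\sum_{y\in Y}\mu_y\big(u(x)-u(x+y)\big),
\]
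where $u(x+y)$ is replaced by $0$ if $x+y\in\partial(n\Omega)$, and by $-u(x)$ if $x+y\notin n\overline\Omega$. This is a Toeplitz section plus a diagonal correction, and (A1)--(A3) hold.

We check that both replacements are exact for odd functions. The first is clear. For the second, write $y=r^\vee$, where $r$ is a long root. Then $r'\cdot y\in\{0,\pm1\}$ for all roots $r'\ne\pm r$. So the only mirror that the open segment from $x$ to $x+y$ can cross transversally is its perpendicular bisector. If it crosses none, it lies in a closed alcove of $G_n$ containing $x$, and then $x+y\in n\overline\Omega$. Otherwise $x+y$ is a mirror image of $x$, and $u(x+y)=-u(x)$.

Thus the $u_\theta$ are eigenvectors with eigenvalues $f(\theta)$. All but $O(n^{d-1})$ of the frequencies have free orbits. The number of these eigenvectors with $f(\theta)\le\eps$ is therefore $(n/2\pi)^d|\cT_\eps|/|W|+o(n^d)$. An alcove of $G$ has volume $1/|W|$, so \eqref{eq:weyl} gives the claim.
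\end{proof}

The term $g=\mathrm{id}$ in \eqref{eq:TH} is the Toeplitz part. The other terms are confined to the boundary rows. On an interval with $\Lambda=\Z$ they form the Hankel matrix of \cite[Theorem~2.1]{deng}.

\subsection{Curved and irrational faces}

In this subsection (A3) is not used. We assume that the outer unit normal $\nu$ at some point $y_0$ of a face is irrational, so that $\nu\cdot\Lambda$ is dense in $\R$. Put $\hgt(x)=\nu\cdot(x-ny_0)$. There are radii $R_n\to\infty$ such that, within distance $R_n$ of $ny_0$, all points of height less than $-1$ lie in $n\Omega$ and no point of height greater than $1$ does. If the face is $C^2$, we can take $R_n$ proportional to $\sqrt n$.

A \emph{test} of order $M$ is a row vector $r(\lambda,\theta)=\sum_{|y|\le M}r_y(\lambda)e^{i\theta\cdot y}$ whose coefficients are polynomials of degree at most $M$. It acts by
\[
r[\lambda,u](x)=\sum_yr_y(\lambda)u(x+y).
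\]
The test is \emph{trivial} if $r(f(\theta),\theta)c(\theta)=0$ for all $\theta\in\cT$. The first lemma says that every Hermitian choice of boundary rows imposes a true boundary condition on the waves $e_\theta$.

\begin{lemma}[Hidden boundary conditions]\label{lem:test}
There is an $M$, independent of $n$, with the following property. For every node $x$ with $|\hgt(x)|\le1$ and $|x-ny_0|\le R_n-M$, there is a nontrivial test $r$ of order $M$, involving only interior nodes $x+y$, such that $r[\lambda,u](x)=0$ for every eigenpair $(\lambda,u)$.
\end{lemma}

\begin{proof}
Let $H=2m+2$. Let $Y$ be the cylinder of radius $\ell$ whose axis passes through $x$ in the direction $\nu$; the large constant $\ell$ is fixed below. Let $X$ be the set of unknowns with nodes in $Y$ and heights in $(-H,H]$. We take $M$ large in terms of $\ell$. Near $X$, the nodes of height less than $-m-1$ are then interior, and there are no unknowns of height greater than $m+1$.

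Write the rows of $P_n(\lambda)$ indexed by $X$ as $(P'(\lambda),P''(\lambda))$, where $P'$ contains the columns at interior nodes. By Cramer's rule, the left kernel of $P''$ over $\C(\lambda)$ has a basis of polynomial vectors $q_j$ of degree at most $|X|$. Each $q_jP'$ is a test that annihilates all eigenpairs. Suppose that all these tests are trivial.

For all but finitely many $\lambda$, the vectors $q_j(\lambda)$ span the left kernel of $P''(\lambda)$. Fix such a $\lambda\in[\eps_0/3,\eps_0/2]$. If $f(\theta)=\lambda$, then $P'(\lambda)e_\theta$ lies in the range of $P''(\lambda)$. So there is a vector $\psi_\theta$, equal to $e_\theta$ at interior nodes, with $1_XP_n(\lambda)\psi_\theta=0$. Since $P_n(\lambda)$ is Hermitian,
\[
\big\langle[1_X,P_n(\lambda)]\psi_\theta,\psi_{\theta'}\big\rangle=0\qquad\text{if }f(\theta)=f(\theta')=\lambda.
\]
The commutator differs from
\[
J=1_Y\,[1_{\{\hgt>-H\}},T(\lambda)]\,1_Y
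\]
only in $O(\ell^{d-2})$ rows near the lateral surface of $Y$. The matrix $J$ involves only interior nodes. Therefore the form $\langle J\,\cdot,\cdot\rangle$ has rank $O(\ell^{d-2})$ on the span of these $e_\theta$.

Choose a cap $\Sigma$ of the surface $\{f=\lambda\}$ on which $\nu\cdot v$ is bounded below by a positive constant, and which is a graph over a ball of fixed radius in $\nu^\perp$. Give $\Sigma$ the measure of this ball, and put $Eg=\int_\Sigma g(\theta)e_\theta$. Plancherel's theorem bounds $Eg$ and each of its derivatives in $L^2$ of every hyperplane $\hgt=\mathrm{const}$. By the Sobolev inequality on unit cubes, $E$ is bounded from $L^2(\Sigma)$ to $\ell^2$ of the nodes with $|\hgt+H|\le m$. Thus $E^*JE$ has norm $O(1)$ and rank $O(\ell^{d-2})$, and
\begin{equation}\label{eq:trace}
\int_\Sigma\langle Je_\theta,e_\theta\rangle=\operatorname{tr}E^*JE=O(\ell^{d-2}).
\end{equation}

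We now compute the integrand. For $y\in\Lambda$ with $\nu\cdot y\ne0$, each chain $z+\Z y$, $z\in\Lambda$, crosses the level $-H$ once. The crossing points form a periodic set of density $|\nu\cdot y|$, counted with multiplicity. If $S_\ell$ is the area of the cross-section of $Y$, then \eqref{eq:vel} gives
\[
\langle Je_\theta,e_\theta\rangle
=-S_\ell\sum_y(\nu\cdot y)\,c^*(\alpha_y-\lambda\beta_y)c\,e^{i\theta\cdot y}+O(\ell^{d-2})
=iS_\ell\,\nu\cdot v(\theta)+O(\ell^{d-2}).
\]
All constants are independent of $n$, $x$ and $\lambda$. Since $S_\ell$ is proportional to $\ell^{d-1}$, this contradicts \eqref{eq:trace} for large $\ell$.
\end{proof}

Polynomials in $\lambda$ whose coefficients are trigonometric polynomials in $\theta$ form a unique factorization domain. Let $p(\lambda,\theta)$ be the irreducible factor of $\det P$ that vanishes on the graph of $f$ over $\cT$. It has positive degree in $\lambda$.

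\begin{lemma}[No translation symmetry]\label{lem:shift}
If $\kappa\in\C^d$ and $p$ divides $\det P(\lambda,\theta+\kappa)$, then $\kappa\in2\pi\Lambda^*$.
\end{lemma}

\begin{proof}
The leading coefficient of $p$ divides both $\det b(\theta)$ and $\det b(\theta+\kappa)$. Divide $p$ by it, and let $g(\theta)$ be a coefficient of the resulting monic polynomial. A definite Hermitian pair has real eigenvalues, so $g$ is real on $\R^d$ and on $\R^d-\kappa$. Schwarz reflection gives $g(\theta-\kappa)=g(\theta-\bar\kappa)$. Hence $g$ has the period $2i\mu$, where $\mu=\operatorname{Im}\kappa$.

The numerator of $g(2it\mu)-g(0)$ is a finite sum of exponentials in $t$ with real exponents. It vanishes at all integers, so it vanishes identically. Thus $g$ is constant on $\C\mu$. For small real $t$, the number $f(t\mu)$ is then a root of the fixed polynomial $p(\cdot,0)$. By (A1), $\mu=0$. Finally $p(0,0)=0$ gives $\det a(\kappa)=0$, and (A1) gives $\kappa\in2\pi\Lambda^*$.
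\end{proof}

We shall use an elementary fact. Let $y_1,\dots,y_d$ be a basis of $\Lambda$. An exponential sum with at most $Q$ terms that vanishes on the set
\begin{equation}\label{eq:box}
\{x_0+j_1y_1+\dots+j_dy_d:\ 0\le j_1,\dots,j_d<Q\}
\end{equation}
vanishes on $\Lambda$. This follows from the Vandermonde determinant, one direction at a time. In particular, if $K=o(n)$ and $n$ is large, each term of a $K$-wave eigenvector satisfies $P(\lambda,\zeta_l)\hat u_l=0$.

Let $M_0$ be the dimension of the space of tests of order $M$. Choose a basis $z_1,\dots,z_d$ of $\Lambda$ for which the slope $(\nu\cdot z_1)/(\nu\cdot z_2)$ is irrational.

\begin{lemma}[The frequencies lie on a hypersurface]\label{lem:hyper}
For fixed $K$ and large $n$ there is a nonzero trigonometric polynomial $q_n$, of degree at most $CK^{M_0}$, with the following property. If $\zeta$ is a frequency of a $K$-wave eigenvector with eigenvalue $\lambda$, and $p(\lambda,\zeta)=0$, then $q_n(\zeta)=0$. If the face is $C^2$ and the slope is a quadratic irrational, this holds uniformly for $K\le n^{1/(7M_0)}$.
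\end{lemma}

\begin{proof}
Put $Q=K^{M_0}$. Two consecutive convergents of the slope give a basis $y_1,y_2$ of $\Z z_1+\Z z_2$ with $0<|\nu\cdot y_j|\le1/(2dQ)$. Subtracting multiples of $y_1$ from $z_3,\dots,z_d$ completes it to a basis of $\Lambda$ with the same upper bound. Choose a node $x_0$ at bounded distance from $ny_0$ with $|\hgt(x_0)|\le1/2$. For large $n$, Lemma~\ref{lem:test} applies at every point of \eqref{eq:box}.

For a quadratic irrational the partial quotients are bounded. We can then arrange $|y_1|,|y_2|=O(Q)$ and $|\nu\cdot y_1|^{-1}=O(Q)$, so that all $|y_j|=O(Q^2)$. The set \eqref{eq:box} has diameter $O(Q^3)$, which is $o(\sqrt n)$ if $Q\le n^{1/7}$. So Lemma~\ref{lem:test} applies in that case too.

Extend each $K$-wave eigenvector to $\Lambda$ by \eqref{eq:wave}. For $x\in\Lambda$, form the matrix $Z(x)$ with entries $r[\lambda,u](x)$. Its rows are indexed by all $K$-wave eigenpairs, and its columns by a basis of the tests. Let $\varrho\le M_0$ be the largest rank of $Z(x)$ over $x\in\Lambda$. Fix a $\varrho\times\varrho$ minor that is not identically zero, with the empty minor equal to $1$. By multilinearity, all maximal minors of its rows are exponential sums in $x$ with a common set of at most $Q$ frequencies. The fixed minor is therefore nonzero at some point $x_*$ of \eqref{eq:box}.

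Cramer's rule builds from these minors $M_0-\varrho$ vectors that lie in $\ker Z(x)$ for \emph{every} $x\in\Lambda$, because all larger minors vanish. They span $\ker Z(x_*)$. By Lemma~\ref{lem:test}, one of them is a nontrivial test at $x_*$. Write it as $\sum_\kappa e^{i\kappa\cdot x}r^\kappa$, with at most $Q$ distinct $\kappa$, and choose $\kappa_0$ so that $r^{\kappa_0}$ is nontrivial. Every $K$-wave eigenpair satisfies
\[
\sum_{\kappa,l}e^{i(\kappa+\zeta_l)\cdot x}\,r^\kappa(\lambda,\zeta_l)\hat u_l=0\qquad(x\in\Lambda).
\]
Consider the coefficient of $e^{i(\kappa_0+\zeta_l)\cdot x}$. There are two possibilities.

The first is that $\zeta_l+\kappa_0-\kappa$ is another frequency of $u$, for some $\kappa\ne\kappa_0$. Then $(\lambda,\zeta_l)$ is a zero of $\det P(\lambda,\theta+\kappa_0-\kappa)$, which is not divisible by $p$ by Lemma~\ref{lem:shift}.

The second is that $r^{\kappa_0}(\lambda,\zeta_l)\hat u_l=0$. Append the row $r^{\kappa_0}$ to $P$. All $s\times s$ minors of the resulting matrix vanish at $(\lambda,\zeta_l)$. Since $r^{\kappa_0}$ is nontrivial, one of them is nonzero somewhere on the graph of $f$ over $\cT$, and so is not divisible by $p$.

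We have found at most $Q$ polynomials of bounded degree, independent of the eigenpair and coprime to $p$, one of which vanishes at $(\lambda,\zeta_l)$. Let $q_n$ be the product of their resultants with $p$ with respect to $\lambda$.
\end{proof}

\begin{theorem}[Curved and irrational faces]\label{thm:curved}
Assume {\rm(A1)} and {\rm(A2)}. Assume that $s=1$ or, more generally, that $p$ is the only irreducible factor of $\det P$ that involves $\lambda$.

{\rm(i)} If the normal is irrational at one point of a face, then for each fixed $K$ the $K$-wave eigenvectors span a space of dimension $O(n^{d-1})$.

{\rm(ii)} If some face is $C^2$ and not flat, then for some $c>0$ the $\lfloor n^c\rfloor$-wave eigenvectors span a space of dimension $O(n^{d-6/7})$.
\end{theorem}

\begin{proof}
On a face that is not flat, some slope $(\nu\cdot z_j)/(\nu\cdot z_l)$ is continuous and nonconstant on a connected set. It therefore takes a quadratic irrational value. Thus Lemma~\ref{lem:hyper} applies in both cases, with $c=1/(7M_0)$ in (ii).

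Multiply $q_n$ by the factors of $\det P$ that do not involve $\lambda$. The product vanishes at every frequency of every $K$-wave eigenvector. Each component of each sum \eqref{eq:wave} then satisfies one nonzero difference equation with constant coefficients, of order $O(K^{M_0})$. Enclose $n\Omega$ in a coordinate box of side $O(n)$. The translates of this equation that fit in the box are linearly independent, so their solutions form a space of dimension $O(K^{M_0}n^{d-1})$. The unknowns at non-interior nodes add $O(n^{d-1})$ dimensions.
\end{proof}

\subsection{Envelopes of eigenvectors}

Fix $K$, $\eps<\eps_0$ and tolerances $\eta_n\to0$, which may all be zero. An eigenvector is \emph{admissible} if it is $B_n$-normalized, its eigenvalue is at most $\eps$, and it lies within distance $\eta_n$ of a $K$-wave vector. We study sequences of admissible eigenpairs $(\lambda_n,u_n)$, and we pass to subsequences freely. Vectors on $D_n$ are extended by zero.

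For real $\theta$ write
\[
[U,\theta](x)=n^{-d/2}U(x/n)e^{i\theta\cdot x}.
\]
Two real sequences $\theta_n,\theta_n'$ are \emph{separated} if $n\operatorname{dist}(\theta_n-\theta_n',2\pi\Lambda^*)\to\infty$. In that case $\langle[U,\theta_n],[U',\theta_n']\rangle\to0$ for continuous $U,U'$ of compact support, by summation by parts and approximation. A bounded sequence $u_n$ has the \emph{envelope} $U\in L^2(\R^d;\C^s)$ at $\theta_n$ if
\[
\langle u_n,[\varphi,\theta_n]\rangle\to\langle U,\varphi\rangle_{L^2}\qquad\text{for all }\varphi\in C_c^\infty(\R^d;\C^s).
\]
Envelopes exist along subsequences. For vectors on $D_n$ they vanish outside $\Omega$.

\begin{lemma}[Decomposition into waves]\label{lem:dec}
Along a subsequence of any admissible sequence, there are at most $K$ pairwise separated real sequences $\theta_n^j\to\theta^j$ with the following properties. Each is within $O(1/n)$ of a frequency of the approximating $K$-wave vector. The envelopes $U_j$ at $\theta_n^j$ are nonzero and agree on $\Omega$ with entire functions. For every $\chi\in C_c^\infty(\Omega)$,
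\begin{equation}\label{eq:dec}
\chi(\cdot/n)u_n=\sum_j[\chi U_j,\theta_n^j]+o(1)\qquad\text{in }\ell^2.
\end{equation}
\end{lemma}

\begin{proof}
We may replace $u_n$ by the $K$-wave vector, with frequencies $\zeta_n^l$. Call $l$ evanescent if $n|\operatorname{Im}\zeta_n^l|\to\infty$. Along a subsequence the other indices fall into classes with separated real centers $\theta_n^j$, such that $n(\zeta_n^l-\theta_n^j)\to\xi_l\in\C^d$ for $l$ in class $j$. We may assume that the envelopes $U_j$ exist.

Fix $\delta>0$ and a nonzero smooth function $\phi\ge0$ supported in the ball of radius $\delta$. Let $\phi_n(y)$ be $\phi(y/n)$, normalized to have sum one on $\Lambda$. If $l$ is not evanescent, put
\[
(M_lu)(x)=\sum_y\phi_n(y)e^{-i\zeta_n^l\cdot y}u(x+y).
\]
If $l$ is evanescent, put $(M_lu)(x)=e^{-i\zeta_n^l\cdot y_n}u(x+y_n)$, where $y_n\in\Lambda$, $|y_n|\le\delta n$, is chosen so that $\|M_l\|\to0$. These operators commute and are uniformly bounded, and $M_l$ fixes the $l$th term of \eqref{eq:wave}. At depth greater than $2K\delta n$ we therefore have
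\[
\prod_l(I-M_l)u_n=0,\qquad\text{that is,}\qquad u_n=\sum_lM_lg_l,\quad g_l=\prod_{l'<l}(I-M_{l'})u_n.
\]
The $g_l$ are bounded, so the evanescent terms tend to zero. For $l$ in class $j$, the Cauchy--Schwarz inequality gives $M_lg_l=[V_{l,n},\theta_n^j]$, with $V_{l,n}$ bounded in $C^1(\R^d)$. By the Arzel\`a--Ascoli theorem, these functions converge locally uniformly along subsequences. By separation, the sum of the limits over class $j$ must equal $U_j$ at distance greater than $2K\delta$ from $\partial\Omega$. Since $\delta$ is arbitrary, \eqref{eq:dec} follows.

Next fix $j$, a coordinate vector $e$ and a small real $t$. Take $y_n\in\Lambda$ with $y_n/n\to te$, and let $S_n$ be the shift by $y_n$. The operator
\[
\prod_{l\text{ in class }j}e^{-i\theta_n^j\cdot y_n}\big(S_n-e^{i\zeta_n^l\cdot y_n}\big)\prod_{l\text{ not in class }j}(I-M_l)
\]
annihilates $u_n$ away from the boundary. The factors of the second product do not change envelopes at $\theta_n^j$, because $M_l^*[\varphi,\theta_n^j]\to0$. Each factor of the first product acts on envelopes as $U\mapsto U(\cdot+te)-e^{it\xi_l\cdot e}U$. Divide each of these by $t$, and let $t\to0$ and then $\delta\to0$. We obtain
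\[
\prod_{l\text{ in class }j}(\partial_e-i\xi_l\cdot e)\,U_j=0\quad\text{in }\Omega
\]
in the sense of distributions. As this holds in each coordinate, $U_j$ is an exponential polynomial on every cube in $\Omega$. Since $\Omega$ is connected, it is a single exponential polynomial. Finally, discard the classes with $U_j=0$.
\end{proof}

We call the pairs $(U_j,\theta_n^j)$ the \emph{waves} of the sequence, and we identify $U_j$ with its entire extension. Moving $\theta_n^j$ by $O(1/n)$ only multiplies $U_j$ by an exponential. At a sequence separated from all the $\theta_n^j$, the envelope is zero. So every envelope of $u_n$ is entire.

We now use the eigenvalue equation. Let $\lambda_n\to\lambda$, and suppose that the envelope at $\theta_n\to\theta$ is nonzero. Testing the equation with $[\varphi,\theta_n]$ shows that the envelope takes values in $\ker P(\lambda,\theta)$. Hence $\theta\in\cT_\eps$, $f(\theta)=\lambda$, and the envelope is $Uc(\theta)$ with $U$ scalar. For scalar $\varphi$, Taylor's formula gives
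\begin{equation}\label{eq:taylor}
T(\lambda)[\varphi c(\theta),\theta]=\Big[(f(\theta)-\lambda)\varphi\,bc-\frac in\nabla\varphi\cdot\nabla_\theta P\,c,\ \theta\Big]+O(n^{-2}),
\end{equation}
locally uniformly in $\lambda\in\R$ and $\theta\in\cT$. Use this at $(\lambda_n,\theta_n)$ with $\varphi\in C_c^\infty(\Omega)$, and pair it with $u_n$. It follows that $f(\theta_n)-\lambda_n=O(1/n)$. If $\theta\ne0$, we may therefore move $\theta_n$ by $O(1/n)$ so that $f(\theta_n)=\lambda_n$, and we always do so. The same pairing, multiplied by $n$, and \eqref{eq:vel} then give
\begin{equation}\label{eq:transport}
v(\theta)\cdot\nabla U=0.
\end{equation}

The next lemma allows us to ignore a null set of frequencies.

\begin{lemma}[Counting]\label{lem:count}
Let $\cN\subset\cT$ be a relatively closed null set, and let $\Upsilon\ge0$. Suppose that for every open $\cO\supset\cN\cap\cT_\eps$ there are spaces $\cE_n$ of vectors on $D_n$, with $\limsup n^{-d}\dim\cE_n\le\Upsilon$, such that the following holds. Along a subsequence of any admissible sequence there is a set $\mathcal I$ of waves, containing all those with $\theta^j\notin\cO$, for which $\sum_{j\in\mathcal I}[U_j,\theta_n^j]$, restricted to the interior nodes, is within $o(1)$ of $\cE_n$. Then a $B_n$-orthonormal set of admissible eigenvectors has at most $(\Upsilon+o(1))n^d$ elements.
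\end{lemma}

\begin{proof}
Fix $\delta>0$. Choose $\chi\in C_c^\infty(\Omega)$, and a smooth function $\varpi$ of the frequency that equals one on an open set $\cO\supset\cN\cap\cT_\eps$. Let $\varpi(D)$ be its Fourier multiplier. We can make these choices so that, on vectors on $D_n$, the operators
\[
Q_1=1-\chi(\cdot/n),\qquad Q_2=\varpi(D)\chi(\cdot/n)
\]
have squared Hilbert--Schmidt norms at most $\delta^3n^d$ for large $n$. The sum of $\|Q_lu\|^2$ over a $B_n$-orthonormal set is at most $\|B_n^{-1}\|\delta^3n^d$. After discarding $C\delta n^d$ vectors, we may thus assume $\|Q_1u\|,\|Q_2u\|\le\delta$.

Consider any sequence of remaining vectors. Bessel's inequality and \eqref{eq:dec} give, with norms in $L^2(\Omega)$,
\[
\sum_j\|(1-\chi)U_j\|^2\le\delta^2,\qquad
\sum_{\theta^j\in\cO}\|\chi U_j\|^2\le\lim\|Q_2u_n\|^2\le\delta^2.
\]
With all waves restricted to the interior nodes, we have
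\[
u_n-\sum_{j\in\mathcal I}[U_j,\theta_n^j]=Q_1u_n+\sum_{j\notin\mathcal I}[\chi U_j,\theta_n^j]-\sum_{j\in\mathcal I}[(1-\chi)U_j,\theta_n^j]+o(1).
\]
The right side has norm at most $3\delta+o(1)$. Since the sequence was arbitrary, all remaining vectors are within $4\delta$ of $\cE_n$ for large $n$. Their $B_n$-orthogonal projections onto $\cE_n$ have squared $B_n$-norms at least $1-C\delta^2$, and these squared norms add up to at most $\dim\cE_n$. Now let $\delta\to0$.
\end{proof}

\subsection{Reflection at a flat face}

Let $F\subset\{y:\nu\cdot y=h_F\}$ be a flat face whose outer normal $\nu$ is a primitive vector of $\Lambda^*$. We take $\eps_0$ so small that each closed line $\theta+t\nu$, $t\in\R/2\pi\Z$, with $\theta\in\cT$ meets $\cT$ in a single arc. On this arc $f$ takes the value $f(\theta)$ exactly at $\theta$ and at
\[
\sigma_F\theta=\theta+t_F(\theta)\nu,
\]
where $t_F(\theta)$ is the zero of $t\mapsto(f(\theta+t\nu)-f(\theta))/t$. By convexity this function has positive derivative. So $\sigma_F$ is an analytic involution of $\cT$, and it fixes $0$. In general it is not linear. Define the affine map
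\[
S_F(\theta)y=y+(\nu\cdot y-h_F)\nabla t_F(\theta).
\]
It fixes $F$ pointwise and has the linear part $D\sigma_F(\theta)^T$. By (A1), $\nabla t_F(0)=-2\nu/|\nu|^2$, so $S_F(0)$ is the Euclidean reflection in $F$. Write $v=v(\theta)$ and $v'=v(\sigma_F\theta)$. Differentiating $f\circ\sigma_F=f$ gives
\begin{equation}\label{eq:jac}
D\sigma_F^Tv'=v,\qquad \nu\cdot v=(\det D\sigma_F)\,\nu\cdot v'.
\end{equation}
Here $\det D\sigma_F<0$, because it never vanishes and equals $-1$ at $0$.

\begin{lemma}[Reflection of envelopes]\label{lem:refl}
Every sequence of scales $n$ has a subsequence for which the following holds. There are a relatively closed null set $\cN_F\subset\cT$ containing $0$, and a smooth function $\rho_F$ on $\cT\setminus\cN_F$ with $|\rho_F|^2=|\det D\sigma_F|$. If $u_n$ is admissible, $\theta_n\to\theta\in\cT\setminus\cN_F$ and $f(\theta_n)=\lambda_n$, then the scalar envelopes $U$ at $\theta_n$ and $U'$ at $\sigma_F\theta_n$ satisfy
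\begin{equation}\label{eq:refl}
U'=\omega\,U\circ S_F(\theta),\qquad\omega=\rho_F(\theta)\lim e^{-inh_Ft_F(\theta_n)},
\end{equation}
along any subsequence on which these limits exist.
\end{lemma}

\begin{proof}
We drop the index $F$. We first construct exact solutions near the face, and then use them as test vectors.

Shrink the ball $\mathcal B$ of (A3) so that $\Omega$ coincides with a half-space near its closure. The entries in $n\mathcal B$ extend periodically to a half-space pencil. Take $z\in\Lambda$ with $\nu\cdot z=1$. A function with $u(x+y)=e^{i\theta\cdot y}u(x)$ for all $y\in\Lambda\cap\nu^\perp$ is determined by its values at $(\lfloor nh\rfloor+l)z$, $l\in\Z$. On such functions, $T$ becomes a banded pencil on $\Z$, again denoted by $T$. The half-space pencil becomes a pencil on a half-line that extends to $l=-\infty$. Both depend on $\theta$ only through the line $\theta+\R\nu$.

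Let $T_n'$ be the direct sum of the half-line pencil and the compression of $T$ to the missing unknowns. Then $V_n=T_n'-T$ is supported on a fixed finite set of levels $l$. Pass to a subsequence along which the pattern of unknowns is constant, the entries converge, and $nh-\lfloor nh\rfloor$ converges. By (A2), the limit $T'=T+V$ is a Hermitian pencil with positive definite mass part.

Let $\lambda=f(\theta)$ and $\nu\cdot v>0$. The only real poles of $P(\lambda,\theta+t\nu)^{-1}$ are the simple poles $t=0$ and $t=t(\theta)$. Let $\cG$ be convolution with
\[
\frac1{2\pi}\int e^{i(\theta\cdot z+t)l}P(\lambda,\theta+t\nu)^{-1}\,dt,
\]
where the contour covers one period and passes below $0$ and above $t(\theta)$. Then $T\cG g=g$ for finitely supported $g$. Shifting the contour shows that, up to exponentially decaying terms, $\cG g$ is a multiple of $e_\theta$ as $l\to+\infty$, and a multiple of $e_{\sigma\theta}$ as $l\to-\infty$. The dependence on $\theta$ is smooth, and the bounds are locally uniform.

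Suppose that $T'\psi=0$ and that, at each end of $\Z$, $\psi$ equals a combination $a_1e_\theta+a_2e_{\sigma\theta}$ up to exponentially decaying terms. Call $|a_1|^2\nu\cdot v+|a_2|^2\nu\cdot v'$ the flux at that end. The two fluxes are equal. To see this, take a real cutoff $\varphi$ that equals one near $0$, and let $R\to\infty$ in the identity $\langle\psi,T'(\varphi(\cdot/R)\psi)\rangle=0$. Use \eqref{eq:vel} and the one-dimensional form of \eqref{eq:taylor}. The cross terms oscillate and disappear in the limit.

Consider the finite matrix $I+V\cG$ on the levels that support the $V_n$. If $g\ne0$ is in its kernel, then $\psi=\cG g$ is a nonzero solution of $T'\psi=0$. Its flux is nonnegative at $+\infty$ and nonpositive at $-\infty$. Both fluxes must vanish, so $\psi\in\ell^2$, and $f(\theta)$ is an eigenvalue of $T'$. For each line $\theta+\R\nu$ there are only countably many such eigenvalues. By Fubini's theorem, the set of $\theta$ where $I+V\cG$ is singular is a null set. Let $\cN_F$ be the union of this set, its image under $\sigma$, and $\{\nu\cdot v=0\}$.

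Now let $\theta_n\to\theta\notin\cN_F$ with $\nu\cdot v>0$. For large $n$ we can solve $(I+V_n\cG)g_n=V_ne_{\theta_n}$, where all operators are taken at $\theta_n$. Then $e_{\theta_n}-\cG g_n$ is annihilated by $T_n'$. Restricting it to the half-line gives uniformly bounded solutions of the half-space problem,
\[
\psi_n=e_{\theta_n}+\big(\rho(\theta)+o(1)\big)e^{-inht(\theta_n)}e_{\sigma\theta_n}+O(e^{-c_0|l|}),\qquad c_0>0.
\]
This defines the smooth function $\rho$. The flux identity for the restriction of the limiting solution to the half-line reads
\begin{equation}\label{eq:flux}
\nu\cdot v+|\rho|^2\,\nu\cdot v'=0.
\end{equation}
By \eqref{eq:jac}, $|\rho|^2=|\det D\sigma|$.

For real $\varphi\in C_c^\infty(\mathcal B)$ we have
\[
\big\langle u_n,\ n^{1-d/2}P_n(\lambda_n)\big(\varphi(\cdot/n)\psi_n\big)\big\rangle=0.
\]
Since $\psi_n$ is a solution, only differences of $\varphi$ occur in the second vector, and its entries are $O(n^{-d/2})$. The boundary layer and the decaying part of $\psi_n$ thus contribute $O(n^{-1/2})$. Applying \eqref{eq:taylor} and \eqref{eq:vel} to the two waves, we obtain
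\[
\int_\Omega U\,v\cdot\nabla\varphi+\bar\omega\int_\Omega U'\,v'\cdot\nabla\varphi=0.
\]
By \eqref{eq:transport} and the divergence theorem, $(\nu\cdot v)U+\bar\omega(\nu\cdot v')U'=0$ on $F\cap\mathcal B$. By \eqref{eq:flux}, this says that $U'=\omega U$ there. If $\nu\cdot v<0$, we exchange the two waves and reach the same relation with $\rho(\theta)=1/\rho(\sigma\theta)$.

The two sides of \eqref{eq:refl} thus agree on $F\cap\mathcal B$. By \eqref{eq:transport} and \eqref{eq:jac}, both are constant in the direction $v'$, which is transversal to $F$. Both are entire, so they agree on $\R^d$.
\end{proof}

\subsection{The proportion of analytical eigenvectors}

\begin{theorem}[Sharp bound on the proportion]\label{thm:main}
Assume {\rm(A1)--(A3)}. Then, for every $K$,
\[
\Theta_K\le\frac1{k(\Omega)}.
\]
If all faces are flat with rational normals, the bound still holds when the eigenvectors are only required to lie within distance $\eta_n\to0$ of $K$-wave vectors. If $k(\Omega)<\infty$, the discretization of Theorem~\ref{thm:pos}{\rm(ii)} attains the bound for all $K\ge|W|$.
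\end{theorem}

\begin{proof}
Only the upper bound remains to be proved. Fix a small $\eps$, and pass to a sequence of scales along which the inner upper limit in $\Theta_K$ is attained. There are three cases.

\emph{Case 1: some normal is irrational.} This includes every domain with a face that is not flat. Here $\eta_n=0$. The polynomials $q_n$ of Lemma~\ref{lem:hyper} have bounded degree. After normalization they converge along a subsequence to some $q\ne0$. Let $\cN$ be its zero set in $\cT$.

For any wave of an admissible sequence there are frequencies $\zeta_n\to\theta^j$ with $\det P(\lambda_n,\zeta_n)=0$, and $\lambda_n\to f(\theta^j)$. The root $f(\theta^j)$ is simple, so the quotient $(\det P)/p$ does not vanish at the limit point. Hence $p(\lambda_n,\zeta_n)=0$ for large $n$, and $q(\theta^j)=0$. Lemma~\ref{lem:count} applies with $\cE_n=\{0\}$ and gives $\Theta_K=0$.

\medskip
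In the other two cases all faces are flat and rational, and we apply Lemma~\ref{lem:refl} to each of them. Let $\Gamma$ be the group of analytic diffeomorphisms of $\cT$ generated by the $\sigma_F$. To each word $w$ in the faces we attach a map $\gamma_w\in\Gamma$, an amplitude $\rho_w$ and a phase $\Phi_w$. For the empty word these are $\mathrm{id}$, $1$ and $0$, and
\[
\gamma_{wF}=\sigma_F\circ\gamma_w,\qquad \rho_{wF}=\rho_w\cdot(\rho_F\circ\gamma_w),\qquad\Phi_{wF}=\Phi_w-h_F\,t_F\circ\gamma_w.
\]
Each $\rho_w$ is defined off a closed null set, and $|\rho_w|^2=|\det D\gamma_w|$. Put
\[
S_w(\theta)y=D\gamma_w(\theta)^Ty+\nabla\Phi_w(\theta).
\]
The chain rule gives $S_{wF}(\theta)=S_w(\theta)\circ S_F(\gamma_w\theta)$. In particular, the maps $S_w(0)$ run through $G$.

Let $U$ be the scalar envelope of a wave at $\theta_n\to\theta\neq0$, and suppose that $\rho_w(\theta)$ is defined. Iterating \eqref{eq:refl} shows that the scalar envelope at $\gamma_w\theta_n$ is
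\begin{equation}\label{eq:word}
\omega_w\,U\circ S_w(\theta)\ne0,\qquad\omega_w=\rho_w(\theta)\lim e^{in\Phi_w(\theta_n)}.
\end{equation}

\emph{Case 2: $\Gamma$ is infinite.} Choose $K+1$ words with distinct maps $\gamma_w$. Let $\cN$ consist of $0$, the points where two of these maps agree, and the points where one of the $\rho_w$ is undefined. By analyticity, $\cN$ is a closed null set. By \eqref{eq:word}, a wave with limit outside $\cN$ would produce $K+1$ waves with distinct limits, contrary to Lemma~\ref{lem:dec}. So Lemma~\ref{lem:count} again gives $\Theta_K=0$.

\medskip
\emph{Case 3: $\Gamma$ is finite.} The averaged map
\[
\Xi(\theta)=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}D\gamma(0)^{-1}\gamma(\theta)
\]
satisfies $D\Xi(0)=I$ and $\Xi\circ\gamma=D\gamma(0)\circ\Xi$. Hence $\gamma\mapsto D\gamma(0)$ is an isomorphism of $\Gamma$ onto $W$. Decrease $\eps_0$ so that $\Xi$ is a diffeomorphism on $\cT$, and let $\cC$ be the preimage of an open chamber of the finite reflection group $W$. The images $\gamma\cC$ are disjoint and cover $\cT$ up to a closed null set of walls. The elements of $\Gamma$ preserve $f$, and their Jacobians have modulus one at $0$. Therefore
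\begin{equation}\label{eq:chamber}
|\cC\cap\cT_\eps|/|\cT_\eps|\to1/|W|\qquad(\eps\to0).
\end{equation}

We claim that $L$ spans $\R^d$. Its span $E$ is $W$-invariant, and $G$ acts on $\R^d/E$ through a finite group. So $G$ preserves an affine subspace $y_*+E$. Each mirror then either has its normal in $E$ or contains $y_*+E$. If $E\ne\R^d$, take $y\in\Omega$ outside $y_*+E$ and outside the hyperplanes of the faces. The ray from $y$ that points perpendicularly away from $y_*+E$ meets none of these hyperplanes. It stays in the bounded set $\Omega$, which is absurd.

Choose independent $\tau_1,\dots,\tau_d\in L$, and words $w_1,\dots,w_d$ such that $S_{w_l}(0)$ is the translation by $\tau_l$. Then
\[
\gamma_{w_l}=\mathrm{id},\qquad|\rho_{w_l}|=1,\qquad\nabla\Phi_{w_l}(0)=\tau_l.
\]
The map $\Phi=(\Phi_{w_1},\dots,\Phi_{w_d})$ does not depend on $\eps$ or on the subsequence. We may thus assume that $D\Phi$ is invertible near $\cT_\eps$. Choose also a set $\mathcal W$ of words that represents each element of $\Gamma$ once. Let $\cN$ be a $\Gamma$-invariant closed null set which contains the walls, and off which the amplitudes of all the chosen words are defined. Consider the closure equations
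\begin{equation}\label{eq:bethe}
\rho_{w_l}(\theta)\,e^{in\Phi_{w_l}(\theta)}=1,\qquad l=1,\dots,d,
\end{equation}
and the following vectors on the interior nodes:
\[
\Psi_\theta=n^{-d/2}\sum_{w\in\mathcal W}\rho_w(\theta)\,e^{in\Phi_w(\theta)}\,e_{\gamma_w\theta}.
\]
We verify the hypothesis of Lemma~\ref{lem:count} for any
\[
\Upsilon>(2\pi)^{-d}\int_{\cC\cap\cT_\eps}|\det D\Phi|.
\]

Given $\cO$, the set $\cC\cap\Gamma(\cT_\eps\setminus\cO)$ is a compact subset of $\cC\setminus\cN$. It has a neighborhood $\cK\subset\cC\setminus\cN$ that is a finite union of small nonoverlapping closed cubes, with $(2\pi)^{-d}\int_\cK|\det D\Phi|\le\Upsilon$. Let $\cE_n$ be spanned by the $\Psi_\theta$ for the solutions $\theta\in\cK$ of \eqref{eq:bethe}. On each cube write $\rho_{w_l}=e^{i\vartheta_l}$ with $\vartheta_l$ real and smooth. Then \eqref{eq:bethe} says that
\[
\Phi+\vartheta/n\in(2\pi/n)\Z^d.
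\]
For large $n$ the map on the left is a diffeomorphism on the cube, and it converges to $\Phi$ in $C^1$. Counting the lattice points in its image gives $\limsup n^{-d}\dim\cE_n\le\Upsilon$.

Now take a wave with limit outside $\cO$. By \eqref{eq:word}, its whole $\Gamma$-orbit occurs among the waves, and we may use the sequences $\gamma\theta_n$ as their centers. Start from the member whose limit $\theta$ is in $\cC$, and let $U$ be its scalar envelope. Then $\theta$ is an interior point of $\cK$. For the words $w_l$, formula \eqref{eq:word} reads
\[
U(y)=\omega_{w_l}\,U\big(y+\nabla\Phi_{w_l}(\theta)\big)\quad(y\in\R^d),\qquad|\omega_{w_l}|=1.
\]
So the smooth function $U$ has a uniformly convergent Fourier expansion $\sum_\xi\hat U_\xi e^{i\xi\cdot y}$, over the real $\xi$ that satisfy $\omega_{w_l}e^{i\xi\cdot\nabla\Phi_{w_l}(\theta)}=1$ for all $l$.

For each such $\xi$, the point $\theta_n+\xi/n$ solves \eqref{eq:bethe} up to $o(1)$. By the inverse function theorem there is an exact solution $\theta_n'=\theta_n+\xi/n+o(1/n)$ in $\cK$. Expanding the phases to first order gives
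\[
\Psi_{\theta_n'}=\sum_{w\in\mathcal W}\big[\omega_w\,e^{i\xi\cdot S_w(\theta)(\cdot)}c(\gamma_w\theta),\ \gamma_w\theta_n\big]+o(1).
\]
Multiply by $\hat U_\xi$, sum over a large finite set of $\xi$, and compare with \eqref{eq:word}. This shows that the sum of the waves in the orbit is within $o(1)$ of $\cE_n$. The hypothesis of Lemma~\ref{lem:count} holds, with $\mathcal I$ the union of these orbits.

Lemma~\ref{lem:count}, together with \eqref{eq:weyl} and \eqref{eq:chamber}, now gives
\[
\Theta_K\le\frac{|\det(\tau_1,\dots,\tau_d)|}{|W|\,|\Omega|}.
\]
If $L$ is not discrete, it contains arbitrarily short nonzero vectors. Exchanging one of the $\tau_l$ for such a vector makes the determinant nonzero and arbitrarily small, so $\Theta_K=0$. If $L$ is discrete, so is $G$, and we take a basis of $L$. Then $|\det(\tau_1,\dots,\tau_d)|/|W|$ is the volume of an alcove, and the right side equals $1/k(\Omega)$.
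\end{proof}

The five-point matrix on the L-shaped domain has $\Theta_K=1/3$ for all $K\ge4$. By Theorem~\ref{thm:main}, no other lattice, stencil or boundary correction satisfying (A1)--(A3) does better. For complete sets of eigenvectors we obtain a classification.

\begin{corollary}[Domains with a complete analytical solution]
Up to a translation, $\Omega$ has a discretization satisfying {\rm(A1)--(A3)} with $B_n$-orthonormal bases of $K$-wave eigenvectors, for some $K$ independent of $n$, if and only if $\Omega$ is an alcove.
\end{corollary}

\begin{proof}
Such bases give $\Theta_K=1$, and hence $k(\Omega)=1$. The converse is Theorem~\ref{thm:pos}.
\end{proof}

In the plane, the alcoves are the rectangles and the triangles with angles $(60^\circ,60^\circ,60^\circ)$, $(45^\circ,45^\circ,90^\circ)$ and $(30^\circ,60^\circ,90^\circ)$. In space, they are the right prisms over these figures and three types of tetrahedra.

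\section{Commuting matrices}\label{sec:comm}

The matrices \eqref{eq:TH} commute with one another. This is why one basis solves all the GEVPs and PEVPs built from them. We now show that commutativity already determines the domain, with no assumption on the form of the eigenvectors.

\begin{theorem}[Commuting families require an alcove]\label{thm:comm}
Assume {\rm(A1)--(A3)} with $s=1$. Let $C_n^{(1)},\dots,C_n^{(d)}$ be Hermitian matrices on $D_n$ whose rows at interior nodes are given by fixed stencils of bandwidth $m$, with algebraically independent symbols $g_1,\dots,g_d$. If $A_n,B_n,C_n^{(1)},\dots,C_n^{(d)}$ commute pairwise for every $n$ in the sequence, then $\Omega$ is an alcove.
\end{theorem}

\begin{proof}
Let $z_1,\dots,z_d$ be a basis of $\Lambda$, and let $S_l$ be the shift by $z_l$. Each function $e^{i\theta\cdot z_l}$ is algebraic over $\C(g_1,\dots,g_d)$. Let $Q_l(g,e^{i\theta\cdot z_l})=0$ be its minimal equation, of degree $K_l$, with denominators cleared. Let $\Delta(g)$ be the product of the leading coefficients, constant terms and discriminants of the $Q_l$. Then $\Delta(g(\theta))$ is a nonzero trigonometric polynomial.

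Take a common orthogonal eigenbasis of all the matrices, and normalize it with respect to $B_n$. Let $u$ be one of its vectors, with $C_n^{(j)}u=\mu_ju$. At all nodes of depth greater than a constant $m_1$ we have
\[
\Delta(g(D))u=\Delta(\mu)u,\qquad Q_l(\mu,S_l)u=0\quad(l=1,\dots,d).
\]
The vectors with $\Delta(\mu)=0$ satisfy one fixed nonzero difference equation at all but $O(n^{d-1})$ nodes. So there are only $O(n^{d-1})$ of them.

If $\Delta(\mu)\ne0$, then $Q_l(\mu,\cdot)$ has $K_l$ distinct nonzero roots. On every coordinate box of a fixed large size that lies at depth greater than $m_1$, the vector $u$ is then a unique combination of the corresponding $K=K_1\cdots K_d$ exponentials. Boxes that differ by a unit step give the same coefficients. Since $\Omega$ is Lipschitz and connected, there is a constant $m_2\ge m$ such that, for large $n$, any two nodes of depth greater than $m_2$ are joined by a chain of such boxes.

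Replace $m$ by $m_2$. Then all but $O(n^{d-1})$ vectors of the basis are $K$-wave vectors. So $\Theta_K=1$, and Theorem~\ref{thm:main} gives $k(\Omega)=1$.
\end{proof}

As an example, take bilinear finite elements on the square grid. With $c_j=\cos\theta_j$, their symbols are
\[
a=\tfrac23\big(4-(c_1+c_2)-2c_1c_2\big),\qquad b=\tfrac19\big(4+2(c_1+c_2)+c_1c_2\big).
\]
These are algebraically independent, so we can take $C_n^{(1)}=A_n$ and $C_n^{(2)}=B_n$. Unless $\Omega$ is an alcove, no boundary correction satisfying (A2) and (A3) makes the stiffness and mass matrices commute for arbitrarily fine meshes.

\section{Concluding remarks}\label{sec:end}

Within the class (A1)--(A3), the method of images is an optimal boundary correction: at the low end of the spectrum, no other correction yields a larger proportion of plane-wave eigenvectors. That proportion depends only on the geometry of the domain. The locality in (A2) is essential. If opposite sides of a regular hexagon are coupled periodically, there is a complete basis of single plane waves, although $k(\Omega)=6$.

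Several questions remain open. For polyhedra with rational faces, we have not treated the upper part of the spectrum, where one incident wave can produce several reflected waves. For curved or irrational faces, we have excluded exact sums of plane waves but not approximate ones. Non-Hermitian boundary rows are not covered either, since both Lemma~\ref{lem:test} and Lemma~\ref{lem:refl} rest on the conservation of flux.

\end{document}
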